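**Research Article**

Claude

*Autonomous unpublished manuscript*

# Automatic Boundedness and the Sharp Order of Growth of Everywhere Defined Accretive Operators on $L_p[0,1]$, $1<p<\infty$, $p\neq 2$

Every accretive operator defined on the whole of a real nonatomic $L_p$ space, $1<p<\infty$, $p\ne2$, is shown to be bounded on bounded sets and to grow, up to a logarithmic factor, no faster than $\|x\|^{\kappa_p}$. Neither continuity nor maximality is assumed. The exponent $\kappa_p$ is explicit and is attained; for example, $\kappa_4=9$. On the same spaces, an $m$-accretive operator is either everywhere defined or has a domain of first category. The uniformly smooth spaces on which all everywhere defined accretive operators are bounded are characterized through projections onto hyperplanes. Infinite-dimensional Hilbert spaces and $\ell_p$ are not among them. As an application, the boundedness hypothesis in the resolvent-free convergence theorem of Chidume and Djitté 2012 is removed on these $L_p$ spaces, and its restriction on the step sizes is quantified.

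## 1. Introduction

Let $A$ be an $m$-accretive operator (see the definitions below) on a real Banach space $E$. We are concerned with the inclusion

$$0\in Au. \tag{1.1}$$

The proximal point algorithm of Martinet [1] and Rockafellar [2] requires a resolvent of $A$ at every step. Chidume and Djitté [3] asked for a method that needs no resolvents and converges in norm. They studied the recursion

$$x_{n+1}=x_n-\lambda_nAx_n-\lambda_n\theta_n(x_n-x_1),\qquad n\ge1, \tag{1.2}$$

which goes back to Bruck [4].

The difficulty with explicit recursions is to control the size of $Ax_n$. Bruck starts near a solution. Chidume and Zegeye [5] treat Lipschitz operators. Williamson [6], for a related scheme, imposes a growth condition along the iterates. The main result of [3] assumes that $A$ is *bounded*, that is, bounded on bounded sets.

**Theorem CD** (Chidume and Djitté [3]). *Suppose that $E$ is 2-uniformly smooth and that $A:E\to E$ is bounded, is $m$-accretive and has a zero. Fix $x_1\in E$. Let $\lambda_n,\theta_n\in(0,1)$ satisfy $\theta_n\downarrow0$, $\sum\lambda_n\theta_n=\infty$, $\sum\lambda_n^2<\infty$, $\lambda_n=o(\theta_n)$ and $\theta_{n-1}/\theta_n-1=o(\lambda_n\theta_n)$. For some $\gamma_0>0$, the further condition $\lambda_n\le\gamma_0\theta_n$, $n\ge1$, ensures that (1.2) converges strongly to a zero of $A$.*

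The principal examples of such spaces are $L_p$, $2\le p<\infty$. The constant $\gamma_0$ depends on the supremum of $\|Ax\|$ over a ball containing both $x_1$ and an unknown solution. This leads to three questions.

(Q1) Is the boundedness hypothesis needed in $L_p$?

(Q2) Can the size of an accretive operator on a large ball be estimated from its size on a small one?

(Q3) On which spaces is every everywhere defined accretive operator bounded?

The classical theorems of Rockafellar [7] and of Fitzpatrick, Hess and Kato [8] give only *local* boundedness. In Hilbert space no more can be expected. Indeed,

$$(Ax)_n=n\,(x_n-1)_+ \tag{1.3}$$

defines a continuous accretive map on $\ell_2$, and on every $\ell_p$, $1<p<\infty$, which vanishes on the unit ball and is unbounded on the ball of radius 2.

We show that nothing of this kind can happen on $L_p[0,1]$ when $1<p<\infty$ and $p\neq2$. Put

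$$M_p:=\max_{0\le t\le1}\frac{|t^{p-1}-t|}{1+t^p},\qquad \kappa_p:=1+\frac1{M_p^2},\qquad \sigma_p:=1+\frac{\kappa_p-1}{p}. \tag{1.4}$$

Our main result, Theorem 4.2, implies that every accretive map $A:L_p[0,1]\to L_p[0,1]$ satisfies

$$\sup_{\|x\|\le R}\|Ax\|\le C_p\,R^{\kappa_p}(\log eR)^{\sigma_p}\sup_{\|x\|\le1}\|Ax\|<\infty,\qquad R\ge1. \tag{1.5}$$

The map $x\mapsto\|x\|^{\kappa_p-1}x$ is accretive, so the exponent $\kappa_p$ cannot be lowered. This settles Q1 and Q2 on these spaces. Theorem 3.2 answers Q3 for uniformly smooth spaces, and Theorem 5.1 gives the consequence for (1.2).

We comment on the closest earlier work.

(i) Krasnosel'skii [9] proved automatic boundedness for superposition operators on nonatomic $L_p$ spaces. Such operators act pointwise, whereas ours may be nonlocal and discontinuous. Kovalev [10] obtained quasisymmetry, and hence power growth, for monotone maps on Hilbert space under an additional angle condition.

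(ii) Projections onto hyperplanes of $L_p[0,1]$, $p\ne2$, have norms bounded away from 1; see Franchetti [11] and Benyamini and Lin [12]. Talponen [13] proved the same for non-Hilbertian spaces with asymptotically transitive norm. Recently, Wu [14] obtained a nonlinear rigidity theorem for *locally compact* Lipschitz perturbations of the identity on those spaces. We make no compactness assumption. Our use of tangent hyperplanes in Section 3 is in the spirit of Bruck's work on nonexpansive retracts [15].

(iii) The number $M_p$ is the numerical radius of the rotation $(s,t)\mapsto(-t,s)$ of $\ell_p^2$. Martín, Merí and Popov [16] used it, with two-valued multiples of a given function as test vectors, to estimate the numerical index of real $L_p$.

The source of (1.5) is that, for $p\neq2$, a random variable $\xi$ can have mean zero while $|\xi|^{p-2}\xi$ does not. Opial [17] used this to show that $L_p$ has no weakly continuous duality map. We use it to dominate the derivative of an accretive map by its diagonal, with a constant independent of the dimension. An integration by parts of the type introduced by Stein [18], against a heavy-tailed product measure, then gives a differential inequality with the sharp constant.

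We now fix the terminology. All spaces are real and of dimension at least 2. On a smooth space $E$, the *duality map* $J:E\to E^*$ is determined by $\langle x,Jx\rangle=\|x\|^2=\|Jx\|^2$. An operator $A:E\to2^E$, with domain $D(A)=\{x:Ax\neq\emptyset\}$, is *accretive* if

$$\langle w-w',J(x-x')\rangle\ge0\qquad\text{whenever } w\in Ax,\ w'\in Ax'. \tag{1.6}$$

It is *$m$-accretive* if, in addition, $I+\lambda A$ is onto for all $\lambda>0$. A map $T$ is *pseudocontractive* if $I-T$ is accretive. We write

$$S_A(x_0,r):=\sup\{\|w\|: w\in Ax,\ \|x-x_0\|\le r\}. \tag{1.7}$$

Finally, for $f\in E^*$ with $\|f\|=1$, let

$$\pi(f):=\inf\{\|P\|:P\text{ is a linear projection of }E\text{ onto }\ker f\},\qquad \pi(E):=\inf_{\|f\|=1}\pi(f). \tag{1.8}$$

## 2. Preliminaries

A Banach space $E$ is *uniformly smooth* if its modulus of smoothness

$$\rho_E(\tau):=\sup\left\{\tfrac12(\|x+h\|+\|x-h\|)-1:\|x\|=1,\ \|h\|=\tau\right\}$$

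is $o(\tau)$ as $\tau\to0$. Such a space is reflexive, and $J$ is onto and uniformly continuous on bounded sets. The definition of $\rho_E$ gives

$$\|x+h\|\le\|x\|+\frac{\langle h,Jx\rangle}{\|x\|}+2\|x\|\,\rho_E\!\left(\frac{\|h\|}{\|x\|}\right),\qquad x\ne0. \tag{2.1}$$

**Throughout, $1<p<\infty$, $p\ne2$, and $\mu$ is a nonzero $\sigma$-finite nonatomic measure.** The letter $C$ denotes constants depending only on $p$. We put $j(t):=|t|^{p-1}\operatorname{sgn}t$ and apply $j$ to functions and vectors pointwise. In an $L_p$ space, $j(x)=\|x\|^{p-2}Jx$ for $x\neq 0$, so $j$ may replace $J$ in (1.6). By $L_p^n$ we mean $\mathbb R^n$ with

$$\|x\|^p=\frac1n\sum_i|x_i|^p,\qquad\langle x,z\rangle=\frac1n\sum_ix_iz_i.$$

The first four results are known.

**Theorem 2.1** (Reich [19]). *If $E$ is uniformly smooth and $A$ is $m$-accretive and has a zero, then for every $x\in E$, $(I+tA)^{-1}x$ converges strongly to a zero of $A$ as $t\to\infty$.*

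**Lemma 2.2** (Xu [20, 21]). (a) *Let $q=\min\{p,2\}$ and $J_qx=\|x\|^{q-2}Jx$, with $J_q0=0$. There is $d>0$, depending only on $p$, such that in $L_p(\mu)$*

$$\|x+h\|^q\le\|x\|^q+q\langle h,J_qx\rangle+d\|h\|^q. \tag{2.2}$$

(b) *If $a_n\ge0$, $\alpha_n\in(0,1)$, $\sum\alpha_n=\infty$ and $a_{n+1}\le(1-\alpha_n)a_n+o(\alpha_n)$, then $a_n\to0$.*

**Lemma 2.3** (Martin [22]; see also Barbu [23]). (a) *A continuous accretive map $E\to E$ is $m$-accretive.*

(b) *An $m$-accretive operator $A$ has no proper accretive extension. For $\lambda>0$, its Yosida approximation $A_\lambda:=\lambda^{-1}(I-(I+\lambda A)^{-1})$ is accretive and $2/\lambda$-Lipschitz on $E$. Moreover, $A_\lambda x\in A(x-\lambda A_\lambda x)$, and $\|A_\lambda x\|\le\|w\|$ for all $w\in Ax$.*

**Lemma 2.4** (Fitzpatrick, Hess and Kato [8]). *If $E$ is uniformly smooth and $A$ is accretive with $D(A)=E$, then $A$ is locally bounded.*

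We include the short argument.

*Proof.* If not, we may assume after a translation that $x_n\to0$, $w_n\in Ax_n$ and $\|w_n\|\to\infty$. Then $\beta_n:=\sup_{\|y\|\le1}\|J(y-x_n)-Jy\|\to0$. For $\|y\|\le1$ and $w\in Ay$, accretivity gives

$$\langle w_n,Jy\rangle\le\|w\|\,\|y-x_n\|+\beta_n\|w_n\|.$$

Since $J$ maps the unit ball onto the dual unit ball, the Banach–Steinhaus theorem shows that $w_n/(1+\beta_n\|w_n\|)$ is bounded. But the norms of these vectors tend to infinity. $\square$

Next we prove three lemmas needed for the main theorems.

**Lemma 2.5.** *Let $E$ be uniformly smooth, $0<\nu<1/9$, $\|f\|=1$ and $\pi(f)>(1+2\sqrt\nu)/(1-3\sqrt\nu)$. For every unit vector $v$ there is a unit vector $h$ with $f(h)>\nu$ and $\langle v,Jh\rangle<-\nu$.*

*Proof.* Suppose not. Since $J$ is odd, it follows that $f(h)\langle v,Jh\rangle\ge-\nu\|h\|^2$ for all $h\in E$. Pairing with $Jh$ gives

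$$\|h+\nu^{-1/2}f(h)v\|\ge(1-\sqrt\nu)\|h\|.$$

Choose a unit vector $e$ with $f(e)=1$, and take $h=k+\sqrt\nu\,se$, where $k\in\ker f$ and $s\in\mathbb R$. We obtain $\|k+sv\|\ge(1-\sqrt\nu)\|k\|-2\sqrt\nu|s|$. As $|s|\le\|k+sv\|+\|k\|$,

$$(1-3\sqrt\nu)\|k\|\le(1+2\sqrt\nu)\|k+sv\|.$$

Thus $v\notin\ker f$, and the projection $k+sv\mapsto k$ contradicts the hypothesis on $\pi(f)$. $\square$

**Lemma 2.6.** *Every real random variable $\xi$ with $\mathbb E|\xi|^p<\infty$ satisfies*

$$\mathbb E\xi\;\mathbb Ej(\xi)\ge-M_p^2\,\mathbb E|\xi|^p, \tag{2.3}$$

*and equality holds for some nonzero two-valued $\xi$.*

*Proof.* Let $g(t)=|t|^{p/2}\operatorname{sgn}t$. We first check that

$$(a-b)(j(a)-j(b))-(g(a)-g(b))^2\le M_p^2\,(g(a)-g(b))^2,\qquad a,b\in\mathbb R. \tag{2.4}$$

If $ab\ge0$, the left side equals $2|ab|^{p/2}-|a||b|^{p-1}-|a|^{p-1}|b|\le0$. Otherwise, by symmetry and homogeneity, we may take $a=1$ and $b=-t^2$ with $0<t\le1$. Then (2.4) reads $(t-t^{p-1})^2\le M_p^2(1+t^p)^2$, which holds by (1.4).

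Applying (2.4) to two independent copies of $\xi$ gives

$$\mathbb E|\xi|^p-\mathbb E\xi\,\mathbb Ej(\xi)\le(1+M_p^2)\operatorname{Var}g(\xi)\le(1+M_p^2)\,\mathbb E|\xi|^p,$$

which is (2.3). Now let $t$ attain the maximum in (1.4). Let $\xi$ take the values $1$ and $-t^2$ with probabilities $t^p/(1+t^p)$ and $1/(1+t^p)$. Then $\mathbb E|\xi|^p=t^p$ and

$$\mathbb E\xi\,\mathbb Ej(\xi)=\frac{(t^p-t^2)(t^p-t^{2p-2})}{(1+t^p)^2}=-t^pM_p^2.\qquad\square$$

**Lemma 2.7.** *Let $U$ be a matrix that is accretive on $L_p^n$. Then $U_{ii}\ge0$ for all $i$, and for all $y,y'\in\mathbb R^n$,*

$$\langle Uy,j(y)\rangle\le\frac{\kappa_p}n\sum_iU_{ii}|y_i|^p, \tag{2.5}$$

$$\langle Uy,j(y')\rangle\le\frac Cn\sum_iU_{ii}\left(|y_i|^p+|y_i'|^p\right). \tag{2.6}$$

*Proof.* Testing on the coordinate vectors gives $U_{ii}\ge0$. If $h$ is a bounded random vector with independent coordinates, then

$$0\le\mathbb E\langle Uh,j(h)\rangle=\langle U\,\mathbb Eh,\mathbb Ej(h)\rangle+\frac1n\sum_iU_{ii}\big(\mathbb E|h_i|^p-\mathbb Eh_i\,\mathbb Ej(h_i)\big). \tag{2.7}$$

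Take $h_i=\xi_iy_i$, where the $\xi_i$ are independent copies of the extremal variable of Lemma 2.6, scaled so that $\mathbb E|\xi_i|^p=1$. Then (2.7) becomes

$$0\le-M_p^2\langle Uy,j(y)\rangle+\frac{1+M_p^2}n\sum_iU_{ii}|y_i|^p,$$

which is (2.5).

For (2.6), let $\chi$ take the values $2$ and $-1$ with probabilities $1/3$ and $2/3$. Then $\mathbb E\chi=0$, while $\mathbb Ej(\chi)\neq0$ and $\mathbb Ej^{-1}(\chi)\ne0$ because $p\ne2$. Suitable real multiples $\xi$ of $j^{-1}(\chi)$ and $\xi'$ of $\chi$ therefore satisfy

$$\mathbb E\xi=2,\quad\mathbb Ej(\xi)=0,\qquad\mathbb E\xi'=0,\quad\mathbb Ej(\xi')=-2.$$

Let the law of $h_i$ be the average of the laws of $\xi y_i$ and $\xi'y_i'$. Then $\mathbb Eh=y$, $\mathbb Ej(h)=-j(y')$ and $\mathbb E|h_i|^p\le C(|y_i|^p+|y_i'|^p)$. Hence (2.7) and Young's inequality give (2.6). $\square$

## 3. Boundedness of Accretive Operators on Uniformly Smooth Spaces

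The following estimate carries a bound from one ball to a slightly larger one.

**Lemma 3.1.** *Let $E$ be uniformly smooth and $\eta>0$. There are $\nu,\delta\in(0,1)$, depending only on $E$ and $\eta$, with the following property. Let $A$ be accretive with $D(A)=E$, let $R=\|x-x_0\|>0$, and suppose that $f:=J(x-x_0)/R$ satisfies $\pi(f)\ge1+\eta$. Then*

$$\|w\|\le\nu^{-1}S_A(x_0,(1-\delta)R)\qquad\text{for all }w\in Ax. \tag{3.1}$$

*Proof.* Choose $\nu\in(0,1/9)$ with $(1+2\sqrt\nu)/(1-3\sqrt\nu)<1+\eta$. Choose $t\in(0,1)$ with $2\rho_E(t)\le t\nu/2$, and put $\delta=t\nu/2$.

Let $0\ne w\in Ax$. Apply Lemma 2.5 with $v=w/\|w\|$ to obtain $h$, and set $y=x-tRh$. By (2.1), $\|y-x_0\|\le(1-\delta)R$. For $w'\in Ay$, accretivity gives $\langle w-w',Jh\rangle\ge0$. Therefore

$$\nu\|w\|\le-\langle w,Jh\rangle\le-\langle w',Jh\rangle\le\|w'\|.\qquad\square$$

**Theorem 3.2.** *Let $E$ be a uniformly smooth real Banach space.*

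(a) *The following are equivalent.*

- (i) *Every accretive operator with domain $E$ is bounded.*
- (ii) *Every continuous $m$-accretive map $E\to E$ is bounded.*
- (iii) *There is no weakly null sequence of unit functionals $f_n\in E^*$ with $\pi(f_n)\to1$.*

(b) *If $\pi(E)>1$, there is a constant $C_E$ such that every accretive operator with domain $E$ satisfies*

$$S_A(x_0,2r)\le C_E\,S_A(x_0,r)<\infty,\qquad x_0\in E,\ r>0. \tag{3.2}$$

(c) *If $\pi(E)=1$, then for any positive numbers $K_n$ there is a continuous $m$-accretive map $A:E\to E$ with $S_A(0,n+1)\ge K_n$ for all $n\geq 1$.*

*In particular, all accretive operators with domain $E$ have polynomial growth if and only if $\pi(E)>1$.*

*Proof.* *Step 1.* We prove (b). Lemma 3.1, with $\eta=\pi(E)-1$, gives $S_A(x_0,R)\le\nu^{-1}S_A(x_0,(1-\delta)R)$ for all $R>0$. Iteration gives the first inequality in (3.2). Finiteness then follows from Lemma 2.4.

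*Step 2.* We prove (c) and (ii)$\Rightarrow$(iii). Let $f_n$ be unit functionals with $\pi(f_n)\to1$, and let $K_n,t_n>0$ be given. After passing to a subsequence of $\{f_n\}$, we can find $u_n\in E$ with $f_n(u_n)=1$ such that $P_nh:=h-f_n(h)u_n$ satisfies $\|P_n\|\le1+2^{-n}/K_n$. Then

$$K_nf_n(h)\langle u_n,Jh\rangle=K_n\big(\|h\|^2-\langle P_nh,Jh\rangle\big)\ge-2^{-n}\|h\|^2.$$

The difference quotients of $t\mapsto(t-t_n)_+$ lie in $[0,1]$. Hence

$$A_nx:=2^{-n}x+K_n\big(f_n(x)-t_n\big)_+u_n$$

is accretive, and $A_n0=0$.

Suppose either that $t_n=n$, or that $t_n=1$ and $\{f_n\}$ is weakly null. In both cases, each point has a neighbourhood on which all but finitely many of the functions $(f_n-t_n)_+$ vanish. So $A:=\sum_{n\ge1}A_n$ is continuous and accretive, and it is $m$-accretive by Lemma 2.3.

Let $e_n$ be a unit vector with $Je_n=f_n$, and put $x_n=(t_n+1)e_n$. Since $\langle A_kx_n,f_n\rangle\ge0$ for all $k$,

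$$\|Ax_n\|\ge\langle A_nx_n,f_n\rangle\ge K_n.$$

The choice $t_n=n$ proves (c). If (iii) fails, the choice $t_n=1$, $K_n=n$ shows that (ii) fails.

*Step 3.* Since (i)$\Rightarrow$(ii) is trivial, it remains to prove (iii)$\Rightarrow$(i). Suppose that $A$ is accretive with domain $E$ and is not bounded. The function

$$r(x):=\sup\{r>0:S_A(x,r)<\infty\}$$

is finite and 1-Lipschitz, and it is positive by Lemma 2.4.

*Claim.* For every $\varepsilon>0$, there are unit functionals $f_n$ with $\pi(f_n)\to1$ that converge weakly to a functional of norm at most $\varepsilon$.

Ekeland's principle [24] gives $z\in E$ with $r(y)\ge r(z)-\varepsilon\|y-z\|$ for all $y$. Choose $x_n$ and $w_n\in Ax_n$ with $R_n:=\|x_n-z\|\le r(z)+1/n$ and $\|w_n\|\to\infty$. By the definition of $r$,

$$\liminf_n\|x_n-y\|\ge r(y)\qquad\text{for every }y\in E. \tag{3.3}$$

In particular, $R_n\to r(z)$. For large $n$, put $f_n=J(x_n-z)/R_n$. If $\pi(f_n)\ge1+\eta$ along a subsequence, Lemma 3.1 would bound $\|w_n\|$ along it. Thus $\pi(f_n)\to1$.

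For a unit vector $h$ and $t>0$, inequality (2.1) gives

$$tf_n(h)\le R_n-\|x_n-z-th\|+2R_n\rho_E(t/R_n).$$

Using (3.3) with $y=z+th$, we get

$$\limsup_nf_n(h)\le\varepsilon+\frac{2r(z)}t\,\rho_E\!\left(\frac t{r(z)}\right).$$

Letting $t\to0$ shows that every weak cluster point of $\{f_n\}$ has norm at most $\varepsilon$. The claim follows by reflexivity.

Apply the claim with $\varepsilon=1/k$, $k\ge1$. All the resulting functionals lie in a separable closed subspace of $E^*$. That subspace is reflexive, so its unit ball is weakly metrizable. A diagonal selection produces a sequence that violates (iii). $\square$

**Corollary 3.3.** *Each of the following spaces is uniformly smooth with $\pi(E)>1$, so that (3.2) holds on it:*

(a) *$L_p(\mu)$, and more generally $L_p(\mu;Y)$ with $Y$ uniformly smooth;*

(b) *$W_0^{1,p}(\Omega)$ with the norm $(\int_\Omega|\nabla x|^p)^{1/p}$, where $\Omega\subset\mathbb R^m$ is bounded and open;*

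(c) *any infinite-dimensional uniformly smooth space that is not a Hilbert space and whose group of linear isometries has dense orbits in the unit sphere.*

*Proof.* Uniform smoothness in (a) and (b) is classical. Put

$$\phi(s)=\tfrac13|2-s|^p+\tfrac23|1+s|^p.$$

Since $\phi'(0)\ne0$, we have $\phi(0)/\min\phi>1$. Let $P$ be a projection onto $\ker f$, with kernel spanned by a unit vector $v$. In cases (a) and (b) we show that $\|P\|^p\ge\phi(0)/\min\phi$.

(a) By Lyapunov's convexity theorem, there is a measurable set $D$ with $\|v1_D\|^p=1/3$ and $f(v1_D)=f(v)/3$. Then $h=(2\cdot1_D-1_{D^c})v$ lies in $\ker f$. So $P(h-sv)=h$, while $\|h-sv\|^p=\phi(s)$ for every $s$.

(b) Let $\Phi$ be the continuous 1-periodic function with $\Phi(0)=0$ and slopes $2$ on $(0,1/3)$ and $-1$ on $(1/3,1)$. The functions $h_N=\Phi(Nv)/N$ are bounded in $E$ and tend to zero uniformly, so they are weakly null in $E$. The gradient $\nabla v$ vanishes almost everywhere on the preimage under $v$ of any null set. Hence the image of the measure $|\nabla v|^p\,dx$ under $v$ is absolutely continuous, and the Riemann–Lebesgue lemma for periodic functions gives

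$$\|h_N-sv\|^p=\int_\Omega|\Phi'(Nv)-s|^p|\nabla v|^p\longrightarrow\phi(s).$$

Since $P(h_N-sv)-h_N=-f(h_N)v/f(v)\to0$, the estimate follows.

(c) By [14, Theorem 1.2] (see also [13]), there is $c>0$ such that $\|I+K\|\ge1+c\|K\|$ for all compact linear operators $K$ on such a space. Take $K=P-I$. $\square$

**Corollary 3.4.** *Let $E$ be uniformly smooth with $\pi(E)>1$, and let $A$ be $m$-accretive. If $D(A)$ is of second category in $E$, in particular if it has an interior point, then $D(A)=E$ and $A$ is bounded.*

*Proof.* The closed sets $\{x:\sup_\lambda\|A_\lambda x\|\le k\}$, $k\in\mathbb N$, cover $D(A)$. One of them therefore contains a ball. Applying (3.2) to each $A_\lambda$, we find that $\sup_\lambda\|A_\lambda x\|<\infty$ for every $x\in E$.

Fix $x$. Along some sequence $\lambda\to0$, we have $A_\lambda x\rightharpoonup w$ and $x-\lambda A_\lambda x\to x$. Lemma 2.3 and the continuity of $J$ give $\langle w-w',J(x-x')\rangle\ge0$ whenever $w'\in Ax'$. By maximality, $w\in Ax$. Thus $D(A)=E$, and (3.2) applies to $A$. $\square$

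## 4. Order of Growth of Accretive Operators on $L_p$ Spaces

We now find the exact order of growth on $L_p(\mu)$, beginning with an estimate in finite dimensions.

For $0<\varepsilon\le1$, let $X=(X_1,\dots,X_n)$ have independent coordinates, each with density proportional to

$$(1+|t|^p)^{-1-(1+\varepsilon)/p},\qquad t\in\mathbb R. \tag{4.1}$$

The derivative of $(1+|t|^p)^{-(1+\varepsilon)/p}$ equals $-(1+\varepsilon)j(t)$ times the function (4.1). So integration by parts gives, for every Lipschitz $C^1$ function $\varphi$,

$$(1+\varepsilon)\,\mathbb E\big[\varphi(X_1)j(X_1)\big]=\mathbb E\big[\varphi'(X_1)(1+|X_1|^p)\big]. \tag{4.2}$$

Both expectations are finite, and the boundary terms are $O(|t|^{-\varepsilon})$. Taking $\varphi(t)=t$ yields

$$\mathbb E|X_1|^p=1/\varepsilon. \tag{4.3}$$

**Lemma 4.1.** *Let $F:L_p^n\to L_p^n$ be accretive, Lipschitz and of class $C^1$. Let $0<s\le R$, and let $b,z\in\mathbb R^n$ satisfy $|b_i|\le4R$ and $|z_i|\le2^{p-1}$ for all $i$. Then*

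$$\langle F(b),z\rangle\le C\left(\frac Rs\right)^{\kappa_p(1+\varepsilon)}\mathbb E\Big[\|F(sX)\|\,(1+\|X\|)^{p-1}\Big], \tag{4.4}$$

*where $C$ depends only on $p$.*

*Proof.* Write $k=\kappa_p(1+\varepsilon)$. For $r>0$ and $a\in\mathbb R^n$, define

$$G(r,a):=\mathbb E\langle F(rX+a),j(X)\rangle.$$

The derivative $F'$ is bounded and $\mathbb E\|X\|^p<\infty$, which justifies all differentiations under the expectation below. Each $F'(x)$ is an accretive matrix. Applying (4.2) in each coordinate, we obtain

$$G(r,a)=\frac r{1+\varepsilon}\,\mathbb E\left[\frac1n\sum_i\partial_iF_i(rX+a)\,(1+|X_i|^p)\right]\ge0. \tag{4.5}$$

Suppose that $\alpha,\beta$ are random vectors with $|\alpha_i|,|\beta_i|\le C(1+|X_i|)$ for all $i$. Then (2.6) and (4.5) give

$$\mathbb E\langle F'(rX+a)\alpha,j(\beta)\rangle\le\frac Cr\,G(r,a). \tag{4.6}$$

*Step 1.* We estimate $G$ under dilations. By (2.5) and (4.5),

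$$\frac{d}{dr}G(r,0)=\mathbb E\langle F'(rX)X,j(X)\rangle\le\kappa_p\,\mathbb E\left[\frac1n\sum_i\partial_iF_i(rX)|X_i|^p\right]\le\frac kr\,G(r,0).$$

Therefore

$$G(r,0)\le(r/s)^k\,G(s,0),\qquad r\ge s. \tag{4.7}$$

*Step 2.* We bound $\langle F(b),z\rangle$ by an average. By the symmetry of $X_1$, the function

$$\psi(t):=\mathbb Ej(X_1+t)=\tfrac12\mathbb E\big[j(t+X_1)+j(t-X_1)\big]$$

is odd. It is also continuous, and the last integrand is nonnegative for $t\ge0$. Hence

$$\psi(t)\ge(t-1)^{p-1}\,\mathbb P(|X_1|\le1),\qquad t\ge1.$$

This probability has a positive lower bound depending only on $p$, because the function (4.1) is at least $1/8$ on $[-1,1]$ and at most $(1+|t|^p)^{-1}$ everywhere. So there is $\tau\in\mathbb R^n$ with $|\tau_i|\le C$ and $\psi(\tau_i)=z_i$ for all $i$.

Put $\zeta=j(X+\tau)$ and $c=b/R+\tau$. Then $\mathbb E\zeta=z$ and $|c_i|\le C$. Accretivity, applied to the points $b$ and $b+R(X+\tau)=RX+Rc$, gives

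$$\langle F(b),z\rangle=\mathbb E\langle F(b),\zeta\rangle\le\mathbb E\langle F(RX+Rc),\zeta\rangle. \tag{4.8}$$

*Step 3.* We estimate $G$ under translations. By (4.6),

$$\frac d{dt}G(R,tRc)=R\,\mathbb E\langle F'(RX+tRc)c,j(X)\rangle\le C\,G(R,tRc).$$

Gronwall's inequality gives

$$G(R,tRc)\le C\,G(R,0),\qquad0\le t\le1. \tag{4.9}$$

*Step 4.* We integrate from $sX$ to $RX$, and then from $RX$ to $RX+Rc$. Using (4.6), (4.7) and (4.9),

$$\begin{aligned}
\mathbb E\langle F(RX+Rc)-F(sX),\zeta\rangle&=\int_s^R\mathbb E\langle F'(rX)X,\zeta\rangle\,dr+R\int_0^1\mathbb E\langle F'(RX+tRc)c,\zeta\rangle\,dt\\
&\le C\int_s^RG(r,0)\frac{dr}r+C\int_0^1G(R,tRc)\,dt\\
&\le C(R/s)^k\,G(s,0).
\end{aligned}$$

By Hölder's inequality, both $G(s,0)$ and $\mathbb E\langle F(sX),\zeta\rangle$ are at most $C\,\mathbb E[\|F(sX)\|(1+\|X\|)^{p-1}]$. Together with (4.8), this proves (4.4). $\square$

The constant in (4.4) is independent of both the dimension and the Lipschitz constant of $F$. This allows us to pass to arbitrary accretive operators.

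**Theorem 4.2.** *Let $E=L_p(\mu)$, where $\mu$ is nonatomic, $1<p<\infty$ and $p\neq2$.*

(a) *Every accretive operator $A$ with $D(A)=E$ satisfies*

$$S_A(x_0,R)\le C\left(\frac Rr\right)^{\kappa_p}\left(\log\frac{eR}r\right)^{\sigma_p}S_A(x_0,r)<\infty \tag{4.10}$$

*for all $x_0\in E$ and $0<r\le R$, where $C$ depends only on $p$.*

(b) *The map $x\mapsto\|x\|^{\kappa_p-1}x$ is continuous and $m$-accretive on $E$. Hence $\kappa_p$ cannot be replaced in (4.10) by a smaller exponent.*

*Proof.* (a) Replacing $A$ by $x\mapsto A(x_0+rx)$, we may assume that $x_0=0$ and $r=1\le R$. Write $S(t)=S_A(0,t)$, which is finite by Corollary 3.3. Fix $y$ with $\|y\|\le R$ and $0\neq w\in Ay$, and put $v=w/\|w\|$. We must estimate $\|w\|$.

*Step 1.* We show that there is $\delta\in(0,1)$ such that

$$\langle w',j(v')\rangle\ge\frac{\|w\|}2\quad\text{whenever } w'\in Ax',\ \|x'-y-Rv\|\le\delta,\ \|v'-v\|\le\delta. \tag{4.11}$$

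Indeed, $h=(x'-y)/R$ satisfies $\|h-v\|\le\delta$, and accretivity gives

$$\langle w',j(v')\rangle\ge\langle w,j(h)\rangle-S(2R+1)\,\|j(h)-j(v')\|.$$

Since $j:E\to E^*$ is continuous and $\langle w,j(v)\rangle=\|w\|$, a small $\delta$ works. We now fix $\lambda\in(0,1/4)$ with

$$\lambda\big(1+S(2R+2)\big)\le\delta/2. \tag{4.12}$$

*Step 2.* We pass to finite dimensions. Let $\omega$ be the function $|y|/R+|v|$ divided by its norm. Then $|y|\le2R\omega$ and $|v|\le2\omega$, and $\omega^p\,d\mu$ is a nonatomic probability measure.

For a partition of $\{\omega>0\}$ into sets $\Omega_1,\dots,\Omega_n$ of probability $1/n$, define $V_n:L_p^n\to E$ and $Q_n:E\to L_p^n$ by

$$V_nx=\omega\sum_ix_i1_{\Omega_i},\qquad(Q_nu)_i=n\int_{\Omega_i}u\,\omega^{p-1}\,d\mu.$$

The map $V_n$ is an isometry, and

$$\langle Q_nu,j(x)\rangle=\langle u,j(V_nx)\rangle. \tag{4.13}$$

It follows that $\|Q_n\|\le1$ and that $Q_nAV_n$ is accretive.

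The partitions, together with vectors $y^n,v^n\in\mathbb R^n$, can be chosen so that

$$|y_i^n|\le2R,\qquad|v_i^n|\le2,\qquad V_ny^n\to y,\qquad V_nv^n\to v. \tag{4.14}$$

To see this, approximate the bounded functions $y/\omega$ and $v/\omega$ uniformly by functions that are constant on each of $N$ cells. Cut from every cell as many sets of probability $1/n$ as possible. The remainder has probability less than $N/n$ and can be divided into further sets of probability $1/n$. A diagonal choice gives (4.14).

*Step 3.* We regularize. The closure of the graph of $Q_nAV_n$ is the graph of a bounded accretive operator with nonempty compact values. By the Kuratowski–Ryll-Nardzewski theorem, it has a Borel selection $g_n$. Note that $\|g_n(x)\|\le S(t)$ whenever $\|x\|<t$.

Let $\tilde g_n$ be the convolution of $g_n$ with a smooth probability density compactly supported in the open ball of radius $\lambda$ about $0$. Translates and averages of accretive maps on $L_p^n$ are accretive. So $\tilde g_n$ is smooth and $m$-accretive.

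Let $F_n$ be the Yosida approximation of $\tilde g_n$ with parameter $\lambda$. It is smooth by the inverse function theorem. By Lemma 2.3, it is accretive and $2/\lambda$-Lipschitz, and

$$\|F_n(x)\|\le\|\tilde g_n(x)\|\le S(\|x\|+\lambda). \tag{4.15}$$

Put $b^n=y^n+Rv^n$, so that $|b_i^n|\le4R$.

*Claim.* For all large $n$, $\langle F_n(b^n),j(v^n)\rangle\ge\|w\|/2$.

For large $n$, we have $\|V_nb^n-y-Rv\|<\delta/2$ and $\|V_nv^n-v\|\le\delta$. In particular, $\|b^n\|\le2R+1$. By (4.15) and (4.12), the vector

$$F_n(b^n)=\tilde g_n\big(b^n-\lambda F_n(b^n)\big)$$

is an average of values of $g_n$ at points within distance $\delta/2$ of $b^n$. Each of these values is a limit of vectors $Q_nw'$ with $w'\in Ax'$ and $\|x'-y-Rv\|\le\delta$. The claim now follows from (4.13) and from (4.11) with $v'=V_nv^n$.

*Step 4.* We apply Lemma 4.1 to $F_n$ with

$$b=b^n,\qquad z=j(v^n),\qquad\varepsilon=\frac1{\log eR},\qquad s=\frac{\varepsilon^{1/p}}2.$$

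By the claim, for large $n$,

$$\|w\|\le C(R/s)^{\kappa_p(1+\varepsilon)}\,\mathbb EY_n,\qquad Y_n:=\|F_n(sX)\|(1+\|X\|)^{p-1}. \tag{4.16}$$

By (4.3) and the law of large numbers, $\|X\|^p=n^{-1}\sum_i|X_i|^p$ converges in mean to $1/\varepsilon$. Moreover,

$$Y_n\le\big(S(1)+2/\lambda\big)(1+\|X\|)^p,$$

and $\lambda$ does not depend on $n$. So the $Y_n$ are uniformly integrable.

With probability tending to 1, $\|sX\|\le3/4$. On that event, (4.15) gives $Y_n\le S(1)(3\varepsilon^{-1/p})^{p-1}$. Letting $n\to\infty$ in (4.16), we conclude that

$$\|w\|\le C\big(R\varepsilon^{-1/p}\big)^{\kappa_p(1+\varepsilon)}\varepsilon^{-(p-1)/p}\,S(1).$$

Since $R^\varepsilon\le e$ and $\varepsilon^{-\varepsilon}\le e$, the right side is at most $CR^{\kappa_p}\varepsilon^{-\sigma_p}S(1)$. This proves (a).

(b) The map $Ax=\|x\|^{\kappa_p-1}x$ is of class $C^1$, with $A'(0)=0$. For $x\ne0$ and $u=x/\|x\|$,

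$$\langle A'(x)h,j(h)\rangle=\|x\|^{\kappa_p-1}\Big(\|h\|^p+M_p^{-2}\langle h,j(u)\rangle\langle u,j(h)\rangle\Big). \tag{4.17}$$

Regard $\xi=h/u$ as a random variable under the probability measure $|u|^p\,d\mu$. Then

$$\mathbb E\xi=\langle h,j(u)\rangle,\qquad\mathbb Ej(\xi)=\langle u,j(h)\rangle,\qquad\mathbb E|\xi|^p\le\|h\|^p.$$

By Lemma 2.6, the expression (4.17) is nonnegative. Integration along segments shows that $A$ is accretive, and Lemma 2.3 shows that it is $m$-accretive. $\square$

Letting $r\to0$ in (4.10) gives a unique continuation theorem with the same critical exponent.

**Corollary 4.3.** *Let $E$ be as in Theorem 4.2, $x_0\in E$ and $k>\kappa_p$.*

(a) *If $A:E\to E$ is accretive and $\|Ax-Ax_0\|=O(\|x-x_0\|^k)$ as $x\to x_0$, then $A$ is constant.*

(b) *If $T:E\to E$ is pseudocontractive, in particular if it is nonexpansive, and $\|Tx-x\|=O(\|x-x_0\|^k)$ in a neighbourhood of $x_0$, then $T=I$.*

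*Both statements fail for $k=\kappa_p$, the second even for nonexpansive maps.*

*Proof.* Apply (4.10) to $A-Ax_0$, respectively to $I-T$, and let $r\to0$ with $R$ fixed. For $k=\kappa_p$, take $x_0=0$, $Ax=\|x\|^{\kappa_p-1}x$ and $T=(I+A)^{-1}$. Then $T\ne I$, $T$ is nonexpansive, and $\|x-Tx\|\le\|Ax\|=\|x\|^{\kappa_p}$. $\square$

## 5. Approximation of Zeros of $m$-Accretive Operators on $L_p$ Spaces

We return to the recursion (1.2). The convergence argument below follows [3, 4]. The new ingredient is the a priori bound supplied by Corollary 3.4 and Theorem 4.2.

**Theorem 5.1.** *Let $E=L_p(\mu)$, where $\mu$ is nonatomic, $1<p<\infty$ and $p\ne2$, and put $q=\min\{p,2\}$. Let $A$ be $m$-accretive with $D(A)$ of second category in $E$, and let $0\in Ax^*$. For $x_1\in E$, define*

$$x_{n+1}=x_n-\lambda_nw_n-\lambda_n\theta_n(x_n-x_1),\qquad w_n\in Ax_n, \tag{5.1}$$

*where the $w_n$ are chosen arbitrarily and $\lambda_n,\theta_n\in(0,1)$ satisfy*

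1. *$\theta_n\to0$;*
2. *$\sum\lambda_n\theta_n=\infty$ and $\lambda_n^{q-1}=o(\theta_n)$;*
3. *$\theta_{n-1}/\theta_n-1=o(\lambda_n\theta_n)$.*

*There is $c_p>0$, depending only on $p$, for which the following holds. Let $R\ge\max\{1,\|x_1-x^*\|\}$ and*

$$\gamma_0:=c_p\Big[\big(1+S_A(x_1,1)\big)R^{\kappa_p-1}(\log eR)^{\sigma_p}\Big]^{-q}. \tag{5.2}$$

*Then (5.1) is well defined and $\gamma_0>0$. If $\lambda_n^{q-1}\le\gamma_0\theta_n$ for all $n$, then $\{x_n\}$ converges strongly to a zero of $A$.*

*Proof.* By Corollaries 3.3 and 3.4, $D(A)=E$ and $A$ is bounded. Theorem 4.2 gives

$$K:=S_A(x_1,3R)+3R\le C\big(1+S_A(x_1,1)\big)R^{\kappa_p}(\log eR)^{\sigma_p}.$$

We may therefore choose $c_p$ so that $d\gamma_0K^q\le R^q$, with $d$ as in (2.2).

*Step 1.* We show by induction that $\|x_n-x^*\|\le2R$. This holds for $n=1$. If it holds for $n$, then $\|x_n-x_1\|\le3R$, so $\|w_n+\theta_n(x_n-x_1)\|\le K$. By Young's inequality,

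$$q\langle x_n-x_1,J_q(x_n-x^*)\rangle\ge q\|x_n-x^*\|^q-qR\|x_n-x^*\|^{q-1}\ge\|x_n-x^*\|^q-R^q.$$

Hence (2.2) and accretivity give

$$\begin{aligned}\|x_{n+1}-x^*\|^q&\le(1-\lambda_n\theta_n)\|x_n-x^*\|^q+\lambda_n\theta_nR^q+dK^q\lambda_n^q\\&\le(1-\lambda_n\theta_n)(2R)^q+2\lambda_n\theta_nR^q\le(2R)^q.\end{aligned}$$

*Step 2.* We prove convergence. By Theorem 2.1, $y_n:=(I+\theta_n^{-1}A)^{-1}x_1$ converges strongly to a zero of $A$. Since $\theta_n(x_1-y_n)\in Ay_n$, accretivity gives

$$\langle w_n+\theta_n(x_n-x_1),J_q(x_n-y_n)\rangle\ge\theta_n\|x_n-y_n\|^q$$

and

$$\|y_n-y_{n-1}\|\le\left|\frac{\theta_{n-1}}{\theta_n}-1\right|\|y_{n-1}-x_1\|=o(\lambda_n\theta_n).$$

Both $\{x_n\}$ and $\{y_n\}$ are bounded. So (2.2) yields

$$\begin{aligned}\|x_{n+1}-y_n\|^q&\le(1-\lambda_n\theta_n)\|x_n-y_n\|^q+dK^q\lambda_n^q\\&\le(1-\lambda_n\theta_n)\|x_n-y_{n-1}\|^q+o(\lambda_n\theta_n).\end{aligned}$$

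By Lemma 2.2(b), $x_{n+1}-y_n\to0$, which proves the theorem. $\square$

**Corollary 5.2.** *Let $E$ be as in Theorem 5.1, and let $T:E\to E$ be a continuous pseudocontraction with a fixed point. Suppose that $\lambda_n,\theta_n$ satisfy all the conditions of Theorem 5.1 for $A=I-T$, including $\lambda_n^{q-1}\le\gamma_0\theta_n$. Then the sequence*

$$x_{n+1}=(1-\lambda_n)x_n+\lambda_nTx_n-\lambda_n\theta_n(x_n-x_1)$$

*converges strongly to a fixed point of $T$.*

*Proof.* By Lemma 2.3(a), $I-T$ is $m$-accretive, so Theorem 5.1 applies. $\square$

*Remark 5.3.* In [3], uniform continuity of $T$ is assumed in order to make $I-T$ bounded. For maps defined on all of $E$, Corollary 5.2 needs only continuity. We make no corresponding claim for maps defined only on a proper convex subset.

*Remark 5.4.* The sequences $\lambda_n=(n+n_0)^{-a}$ and $\theta_n=(n+n_0)^{-b}$, with $n_0\ge1$, $0<b<(q-1)a$ and $a+b<1$, satisfy conditions 1–3. They also satisfy the restriction on the step sizes once $n_0^{(q-1)a-b}\ge1/\gamma_0$. By (5.2), $n_0$ need only be polynomial in $R$ and $1+S_A(x_1,1)$.

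*Remark 5.5.* The substitution $t\mapsto t^{p-1}$ shows that $M_p=M_{p/(p-1)}$. For $p=4$ and $z=t^2+t^{-2}$,

$$\frac{(t-t^3)^2}{(1+t^4)^2}=\frac{z-2}{z^2}\le\frac18,$$

with equality at $z=4$. Thus $\kappa_4=\kappa_{4/3}=9$. Furthermore, $\kappa_p\to\infty$ as $p\to2$, and $\kappa_p\to2$ as $p\to1$ or $p\to\infty$. Theorem 4.2 determines the power of $R/r$ in (4.10) exactly. We do not know whether the logarithmic factor can be removed.
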